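# On the Latent Dimension of Duplicate-Insensitive Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum pooling represents every continuous function of $M$ scalars in latent dimension $M$. Max pooling has the further property of ignoring repeated inputs, but it is not universal. We ask whether some other continuous pooling operation can be both universal and insensitive to duplicates. For $M\ge3$, the answer depends on the regularity of the operation. No piecewise-linear operation is universal, in any dimension and with any encoder. Semialgebraic pooling becomes universal at dimension exactly $2M-2$, through an explicit formula. General continuous pooling becomes universal at topological dimension exactly $M+1$, and at exactly $Md+1$ for elements of $[0,1]^d$.

## 1 Introduction

Most models for set-valued data encode each element, pool the encodings and decode the result (Zaheer et al., 2017; Qi et al., 2017). Wagstaff et al. (2019) showed that when the pooling is a sum and the maps are continuous, sets of $M$ scalars need latent dimension exactly $M$. They also showed that max pooling fails below dimension $M$.

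A sum counts an element twice if it is presented twice. A maximum does not, because it is *idempotent*. Max-pooled summaries can therefore be combined even when the underlying sets overlap, as happens with repeated observations or with messages that travel along several paths. This suggests studying all models of the form

$$f(X)=\rho\Big(\bigvee_{x\in X}\phi(x)\Big),\tag{1}$$

where $\vee$ is a continuous, associative, commutative and idempotent operation on a latent space $Z$. We call such an operation a *merge*.

For two scalars, recording the minimum and maximum loses nothing. For three, the obvious constructions fail. Keeping the three smallest distinct values is discontinuous when two of them meet. Keeping the whole set requires an infinite-dimensional $Z$, because $Z$ must be closed under $\vee$.

We prove three results, each for every $M\ge3$.

1. **Piecewise-linear merges are never universal.** This holds in every finite dimension, even with discontinuous $\phi$ and $\rho$. It extends the limitation on max pooling from one operation to a whole class (Theorem 3.1).
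2. **Semialgebraic pooling of scalars needs dimension exactly $2M-2$.** We construct a universal pooling inside $\mathbb R^{2M-2}$, and show that one explicit function already requires this dimension (Theorems 4.1 and 4.3).
3. **Continuous pooling of points of $[0,1]^d$ needs covering dimension exactly $Md+1$.** This is one more than the dimension of the space of inputs (Theorem 4.4).

Proofs not given in the main text are in Appendix B.

## 2 Preliminaries

### 2.1 Definitions

Let $\mathfrak X=[0,1]^d$ with the maximum norm, and let $\mathfrak X^{\le M}$ be the space of its non-empty subsets with at most $M$ elements, under the Hausdorff metric. This space is a compact quotient of $\mathfrak X^M$. A function $f$ on it is therefore continuous exactly when $(x_1,\dots,x_M)\mapsto f(\{x_1,\dots,x_M\})$ is, which is the convention of Wagstaff et al. (2019, Appendix A.2).

**Definition 2.1.** A *pooling* is a metric space $Z$ with a merge $\vee:Z\times Z\to Z$ and an encoder $\phi:\mathfrak X\to Z$. For a non-empty finite set or tuple $X$, write $\Phi(X)=\bigvee_{x\in X}\phi(x)$.

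The pooling *represents* $f:\mathfrak X^{\le M}\to\mathbb R$ if (1) holds for some $\rho$. It is *universal for size $M$* if $\phi$ is continuous and every continuous $f$ is represented with a continuous $\rho$.

**Definition 2.2.** A merge on $Z\subset\mathbb R^N$ is *piecewise linear* if $Z\times Z$ is a finite union of closed convex polyhedra, possibly unbounded, on each of which $\vee$ is affine. A pooling is *semialgebraic* if $\phi$ is continuous and $Z$, $\vee$ and $\phi$ are described by finite Boolean combinations of polynomial inequalities.

**Notation 2.3.** We write $\dim Z$ for the covering dimension. For semialgebraic sets this is the usual dimension, and $Z\subset\mathbb R^N$ implies $\dim Z\le N$.

**Notation 2.4.** Write $z\le w$ when $z\vee w=w$. This is a closed partial order in which $z\vee w$ is the least upper bound of $z$ and $w$. The elements *absorbed* by a state $z$ form the set

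$$\operatorname{cl}(z)=\{y\in\mathfrak X:\phi(y)\le z\}.$$

It grows with $z$, and it is closed if $\phi$ is continuous. We abbreviate $\operatorname{cl}(\Phi(X))$ to $\operatorname{cl}(X)$, so that $X\subset\operatorname{cl}(X)$.

Our test function is the mean distance to a set,

$$f_*(X)=\int_{\mathfrak X}\operatorname{dist}(t,X)\,dt.$$

**Lemma 2.5.** *(a) A pooling with continuous $\phi$ is universal for size $M$ if and only if $\Phi$ is injective on $\mathfrak X^{\le M}$.*

*(b) If a pooling represents $f_*$ on $\mathfrak X^{\le M}$, then $\operatorname{cl}(X)=X$ whenever $|X|<M$.*

*Proof.* (a) Continuous functions separate the points of $\mathfrak X^{\le M}$, so injectivity is necessary. An injective $\Phi$ is a homeomorphism onto its compact image, and Tietze's theorem extends $f\circ\Phi^{-1}$ to $Z$.

(b) Adding a point of $\operatorname{cl}(X)$ leaves $\Phi(X)$ unchanged. Adding a point outside $X$ strictly decreases $f_*$. ∎

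### 2.2 Background Theorems

The two results below are our points of comparison. Our proofs do not use them.

**Theorem 2.6** (Wagstaff et al., 2019). *Continuous sum pooling in $\mathbb R^N$ represents all continuous symmetric functions on $\mathbb R^M$ if and only if $N\ge M$.*

**Theorem 2.7** (Wagstaff et al., 2019). *If $N<M$, coordinatewise max pooling in $\mathbb R^N$ does not represent $x_1+\dots+x_M$, even with discontinuous $\phi$ and $\rho$.*

*Remark.* The monotone subsequence argument of Erdős and Szekeres (1935) shows that a larger $N$ does not rescue the maximum. Among sufficiently many inputs there are three along which every coordinate of $\phi$ is monotone, and the outer two absorb the middle one.

## 3 The Failure of Piecewise-Linear Pooling

A natural response to Theorem 2.7 is to replace the maximum by an operation computed by a ReLU network. Such an operation can couple its coordinates. One example, on triples with $0\le b-a\le r$, is

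$$(a,b,r)\vee(a',b',r')=\big(a'',b'',\max(r,r',b''-a'')\big),$$

where $a''=\min(a,a')$ and $b''=\max(b,b')$. The monotone subsequence argument does not apply directly to coupled operations. Its conclusion nevertheless holds for all of them.

**Theorem 3.1.** *Let $\vee$ be a piecewise-linear merge on $Z\subset\mathbb R^N$, and let $\phi$ be any map from an uncountable set to $Z$. Then there are distinct $x,y,x'$ with*

$$\Phi(\{x,y,x'\})=\Phi(\{x,x'\}).$$

*In particular, no such pooling represents $f_*$ for $M\ge3$.*

The proof shows that, near a suitable state, two encodings absorb the whole segment between them. The absorbed sets are then convex polyhedra with finitely many possible facet directions, so the operation retains no more than a maximum over finitely many linear features would.

## 4 Exact Function Representation

Universality becomes possible once the operation may be nonlinear. For semialgebraic poolings, the price is almost twice the dimension needed by sums.

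**Theorem 4.1.** *Let $d=1$ and $M\ge3$. A semialgebraic pooling that represents $f_*$ on $\mathfrak X^{\le M}$ has $\dim Z\ge2M-2$.*

We will find $M-1$ short intervals whose $2M-2$ endpoints all have to be remembered. The following lemma turns this into a bound on dimension. The standard facts (S1)–(S4) are stated in Appendix A.

**Lemma 4.2.** *Consider a semialgebraic pooling with $d=1$. If $n>\dim Z$, every non-empty open box $O\subset[0,1]^n$ contains a tuple $\mathbf y$ with an entry in the interior of $\operatorname{cl}(\mathbf y)$.*

*Proof.* By (S2), $\Phi$ has a constant value $z$ along some non-constant path in $O$. One coordinate of the path sweeps out an interval, and this interval lies in $\operatorname{cl}(z)$. Choose $\mathbf y$ on the path with that coordinate in the interior of the interval. ∎

*Proof of Theorem 4.1.* Put $k=M-1$. Let $\Omega$ be a product of $k$ open intervals with disjoint closures in $(0,1)$. Take $\varepsilon>0$ smaller than their distances from each other and from $\{0,1\}$.

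Say that a state $z$ *fits* $(\mathbf x,\varepsilon)$, for $\mathbf x\in\Omega$, if each $x_i$ is interior to a component of $\operatorname{cl}(z)$ of length at most $\varepsilon$.

*Step 1: for each $\varepsilon$, a dense set of $\mathbf x$ has a fitting state.* Fix $\mathbf x\in\Omega$ and $n>\dim Z$. By Lemma 2.5(b), $\operatorname{cl}(\mathbf x)$ contains none of the points $x_i\pm\varepsilon/2$. The order is closed and $\Phi$ is continuous on $nk$-tuples. Hence, for small $\delta<\varepsilon/2$, the same is true of $\operatorname{cl}(\mathbf y^1,\dots,\mathbf y^k)$ whenever $\mathbf y^i\in(x_i-\delta,x_i+\delta)^n$.

By Lemma 4.2, choose each $\mathbf y^i$ with an entry $x_i'$ interior to $\operatorname{cl}(\mathbf y^i)$. Then $\Phi(\mathbf y^1,\dots,\mathbf y^k)$ fits $(\mathbf x',\varepsilon)$, and $\mathbf x'$ is within $\delta$ of $\mathbf x$.

*Step 2: somewhere the components move almost by translation.* By (S1), choose a fitting state $z(\mathbf x,\varepsilon)$ semialgebraically wherever one exists. Let $[L_i,U_i]$ be the component containing $x_i$.

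Let $g$ be one of the $2k$ functions $L_i-x_i$ and $U_i-x_i$, so that $|g|\le\varepsilon$. For fixed $\varepsilon$, (S3) shows that $g$ is defined and $C^1$ on an open set of full measure in $\Omega$. By (S4), it has at most $K$ monotone pieces on each axis-parallel line, with $K$ independent of the line and of $\varepsilon$. Thus

$$\int_\Omega|\partial_j g|\le2K\varepsilon\qquad(j=1,\dots,k).$$

Fix $\varepsilon$ small enough and drop it from the notation. There is then a point $\mathbf x$ with a neighbourhood on which all $2k$ functions are $C^1$ and all their partial derivatives have absolute value below $1/4$.

*Step 3: every endpoint is remembered.* For small $h>0$, let $O$ be the open box of tuples $(\mathbf a,\mathbf b)\in[0,1]^{2k}$ with

$$h<a_i-L_i(\mathbf x)<2h,\qquad h<U_i(\mathbf x)-b_i<2h.$$

We take $h$ small enough that $a_i<b_i$, and that moving $\mathbf x$ by $3h$ stays in the neighbourhood from Step 2.

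Fix $(\mathbf a,\mathbf b)\in O$ and an index $i$. Since $\partial_iL_i>3/4$, there is $s\in(0,8h/3)$ such that $\mathbf x'=\mathbf x+s\mathbf e_i$ satisfies $L_i(\mathbf x')=a_i$. This move increases $U_i$. For $j\ne i$, it changes $L_j$ and $U_j$ by at most $s/4<h$.

All entries of $(\mathbf a,\mathbf b)$ therefore lie in $\operatorname{cl}(z(\mathbf x'))$, which gives

$$\operatorname{cl}(\mathbf a,\mathbf b)\subset\operatorname{cl}(z(\mathbf x')).$$

The point $a_i$ is an endpoint of a component of the right-hand side, so it is not interior to the left-hand side. Moving in the direction $-\mathbf e_i$ gives the same conclusion for $b_i$.

No tuple of $O$ has the property in Lemma 4.2. Hence $2k\le\dim Z$. ∎

The bound is attained. Let $X=\{x_0<\dots<x_m\}\subset[0,1]$ be a finite set of any size, with gaps $g_i=x_i-x_{i-1}$. Define a threshold

$$\tau(X)=\min_{\substack{S\subset\{1,\dots,m\}\\|S|\le M-2}}\frac{\sum_{i\notin S}g_i}{M-1-|S|},\tag{2}$$

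and a code

$$\Phi(X)=\Big(x_0,\;x_m,\;\Big(\sum_{i=1}^m\big(g_i-\tau(X)\big)_+\,x_i^{\,q}\Big)_{q=0}^{2M-5}\Big)\in\mathbb R^{2M-2}.\tag{3}$$

**Theorem 4.3** (Semialgebraic pooling). *Let $M\ge3$. The values of (3) form a compact set $Z\subset\mathbb R^{2M-2}$, on which $\Phi(X)\vee\Phi(Y)=\Phi(X\cup Y)$ defines a merge. With $\phi(x)=(x,x,0,\dots,0)$, this pooling is semialgebraic and universal for size $M$.*

Step 2 above relies on a bounded number of oscillations. General continuous maps have no such bound, and they can do better.

**Theorem 4.4** (Continuous pooling). *Let $M\ge3$ and $d\ge1$.*

*(a) There is a pooling that is universal for size $M$, with $Z$ compact and $\dim Z\le Md+1$.*

*(b) Every pooling that is universal for size $M$ has $\dim Z\ge Md+1$.*

*(c) Every pooling with continuous $\phi$ that represents $f_*$ on $\mathfrak X^{\le M}$ has $\dim Z\ge(M-1)d+1$.*

### 4.1 Discussion

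For scalar inputs and $M\ge3$, the results are as follows.

| Pooling | Ignores duplicates | Least $\dim Z$ for universality |
|---|---|---|
| Sum (Theorem 2.6) | no | $M$ |
| Continuous merge | yes | $M+1$ |
| Semialgebraic merge and encoder | yes | $2M-2$ |
| Piecewise-linear merge | yes | none suffices |

Tailoring the pooling to the target function does not improve the last two rows. By Theorem 4.4(c), it saves at most one dimension in the second.

The proof of Theorem 4.1 works in every o-minimal expansion of the real field. By Wilkie (1996), it therefore also covers encoders and merges on $\mathbb R^N$ that are finite networks with sigmoid, tanh or softplus activations.

In the semialgebraic row, $2M-2$ is both the least dimension and the least number of real coordinates. Theorem 4.4 determines only the dimension. Its latent space embeds in $\mathbb R^{2Md+3}$ by the Menger–Nöbeling theorem, but we do not claim that this number of coordinates is optimal.

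### 4.2 Illustrative Example

Take $M=3$. The set $\{0,0.1,1\}$ has $\tau=0.1$ and code $(0,1,0.8,0.8)$. Adding $0.05$ leaves the code unchanged, which is allowed because the set now has four elements. Adding $0.9$ instead raises $\tau$ to $0.2$ and gives $(0,1,0.6,0.54)$.

Now take a set that contains $0$ and $1$ and is finely spaced except for one gap $(p,q)$. Its code is

$$(0,\;1,\;e,\;eq),\qquad e=\big(2(q-p)-1\big)_+.$$

While the gap is longer than $1/2$, both its length and its position can be read off. As the length falls to $1/2$, the product $eq$ lets both fade out together. The central step in the proof of Theorem 3.1 shows that a piecewise-linear merge cannot do this.

## 5 Related Work

The closest result is Theorem 2.7. Qi et al. (2017) showed that max pooling approximates Hausdorff-continuous functions with a dimension that grows with the accuracy, and Bueno and Hylton (2021) studied which functions it can approximate. Soelch et al. (2019) asked how far the sum can be replaced without losing universality. Ong and Veličković (2022) proposed learning a commutative and associative operation. We know of no earlier finite-dimensional merge that is universal for $M\ge3$.

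For sums, Wagstaff et al. (2022) extended Theorem 2.6 to approximation. For vector elements, $2Md+1$ coordinates suffice (Amir et al., 2023; Dym and Gortler, 2025), and $d(M-1)$ are necessary (Syed et al., 2026). Those arguments concern addition and do not cover merges. Kovalev (2015) embedded spaces of finite subsets in Euclidean space. Such an embedding gives a continuous code, but no latent space closed under merging.

Idempotent summaries are standard in distributed computing (Nath et al., 2004), where continuity is not required. In topology, a space with a merge is called a topological semilattice, and Lawson (1970) related its dimension to its order structure.

Our constructions borrow several ideas. The threshold (2) is the one used in fixed-size weighted sampling (Cohen et al., 2011), applied here to gaps. The moments in (3) adapt the power sums of Zaheer et al. (2017). The use of $Md+1$ families of cells, one of which misses no point of a given input, comes from Kolmogorov (1957) and Ostrand (1965). The resulting product of one-dimensional spaces parallels known embeddings of compacta in products of dendrites (Sternfeld, 1993).

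## 6 Conclusions

Insensitivity to duplicates is compatible with continuous, exact and finite-dimensional representation of functions on sets. It cannot be achieved with piecewise-linear operations. For scalars it costs $M-2$ more dimensions than summation with semialgebraic operations, and one more with general continuous ones. Two quantities remain undetermined: the semialgebraic threshold for $d\ge2$, and the least number of Euclidean coordinates for a general continuous merge.

## A Mathematical Remarks

### A.1 Semialgebraic Sets

We use the following facts, which hold in every o-minimal expansion of the real field (van den Dries, 1998).

- **(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of non-empty sets has a semialgebraic choice function.
- **(S2)** A semialgebraic map from an open box in $\mathbb R^n$ to a semialgebraic set of dimension less than $n$ is constant along some non-constant continuous path.
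- **(S3)** A semialgebraic function defined on a dense subset of an open box is defined and $C^1$ on an open subset of full measure.
- **(S4)** For a semialgebraic family of functions of one variable, there is a $K$ such that each domain splits into at most $K$ points and intervals on which the function is continuous and monotone.

### A.2 Covering Dimension

A metric space has $\dim Z\le n$ if every finite open cover has a finite open refinement in which no point lies in more than $n+1$ members. A closed subset of a finite union of polytopes of dimension at most $n$ has dimension at most $n$.

We also use Lebesgue's covering theorem: if no member of a finite open cover of an $n$-cube meets two opposite faces, then some point lies in at least $n+1$ members. See Hurewicz and Wallman (1941).

## B Proofs of Theorems

### B.1 Theorem 3.1

*Step 1: pass to a tangent cone.* Write each polyhedron $P$ of Definition 2.2 as a finite system of affine inequalities $h\ge0$. Classify the states $z$ by the signs of all the numbers $h(z,z)$. There are finitely many classes, so one class contains $\phi(x)$ for uncountably many $x$. By separability, there are distinct $x_0,x_1,x_2,\dots$ with encodings in this class and $\phi(x_n)\to\phi(x_0)$. Translate so that $\phi(x_0)=0$, and let

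$$V=\{v:\ h(v,v)=0\text{ for every }h\text{ with }h(0,0)=0\}.$$

This is a linear subspace containing every $\phi(x_n)$.

For each $P$ containing $(0,0)$, let $\widehat P$ be the cone defined by the inequalities of $P$ that are tight there. Since $0\vee0=0$, the merge is given on $P$ by a linear map $A_P$. Let $\widehat Z$ consist of the $z$ with $\varepsilon z\in Z$ for all small $\varepsilon>0$. Then $\widehat Z\times\widehat Z$ is the union of the cones $\widehat P$, so $\widehat Z$ is closed.

For $(z,z')\in\widehat P$ and small $\varepsilon$, we have $\varepsilon^{-1}(\varepsilon z\vee\varepsilon z')=A_P(z,z')$. This defines a piecewise-linear operation on $\widehat Z$. It inherits the merge identities by rescaling, and agrees with the original merge near $(0,0)$. From now on $\vee$ denotes this operation.

If $v\in V$, every $\widehat P$ is invariant under translation by $(v,v)$. Thus $v\in\widehat Z$, and $A_P(v,v)=v\vee v=v$. It follows that

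$$(\lambda z+v)\vee(\lambda z'+v)=\lambda(z\vee z')+v\qquad(\lambda>0,\ v\in V).\tag{4}$$

In particular, the maps $z\mapsto\lambda z+v$ are order automorphisms of $\widehat Z$.

*Step 2: segments have least upper bounds.* Fix $v\in V$, and put $w_n=\bigvee_{j=0}^{2^n}j2^{-n}v$. By (4),

$$w_{n+1}=\tfrac12\big(w_n\vee(w_n+v)\big).$$

The path $t\mapsto w_n\vee(w_n+tv)$ starts at $w_n$. It is continuous and piecewise affine, with speed at most $C=\max_P\|A_P(0,v)\|$. Hence $\|w_{n+1}\|\le(\|w_n\|+C)/2$, and the sequence is bounded.

Let $w$ be a subsequential limit. Since the order is closed, $w$ is the least upper bound of $\{tv:0\le t\le1\}$. By (4), the least upper bound of $\{tv:a\le t\le b\}$ is $I(a,b)=av+(b-a)w$.

*Step 3: the endpoints absorb the segment.* On the triangle $0\le p\le q\le1$, define

$$F(p,q)=I(0,p)\vee I(q,1).$$

This map is continuous and piecewise linear. Its value is the least upper bound of $\{tv:t\in[0,1]\setminus(p,q)\}$.

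Call the interval $[p,q]$ *invisible* if $F(p,q)=w$. Every one-point interval is invisible. By compactness, every invisible interval lies in a maximal one.

We claim that there are only finitely many maximal invisible intervals. Triangulate so that $F$ is affine on each triangle and $F^{-1}(w)$ is a subcomplex. Suppose that $[p,q]$ is maximal and that $(p,q)$ is not a vertex. By maximality it is not interior to a triangle, so it is interior to an edge on which $F=w$.

Let $(\alpha,\beta)$ be the direction of this edge. If $\alpha\beta\le0$, moving along the edge would enlarge the interval. We may therefore take $\alpha,\beta>0$, and then $p>0$ and $q<1$.

For small $\varepsilon>0$, the points $(p-\varepsilon\alpha,q)$ and $(p,q+\varepsilon\beta)$ lie in the same triangle adjacent to the edge. Their difference is parallel to the edge, so $F$ takes the same value $z$ at both. The two open gaps intersect in $(p,q)$, and so

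$$z=z\vee z=F(p-\varepsilon\alpha,q)\vee F(p,q+\varepsilon\beta)=F(p,q)=w.$$

This contradicts maximality and proves the claim.

Now take a maximal invisible interval containing $0$, say $[0,q]$. For $0<c<1$, apply the automorphism $z\mapsto(1-c)z+cv$ to the identity $F(0,q)=w$. With $q_c=q+c(1-q)$, this gives

$$I(c,c)\vee I(q_c,1)=I(c,1).$$

Merging both sides with $I(0,c)$ shows that $[c,q_c]$ is invisible. By the claim, a single maximal interval contains $[c,q_c]$ for a sequence of values $c\to0$. If $q<1$, that interval strictly contains $[0,q]$, which is impossible.

Hence $q=1$ and $0\vee v=w$. By translation, every point of a segment $[u,u']\subset V$ is at most $u\vee u'$. Consequently, for every $z\in\widehat Z$, the closed set

$$C_z=\{u\in V:u\le z\}$$

is convex.

*Step 4: finitely many directions suffice.* The set $C_z$ is the union of the polyhedra

$$\{u\in V:(u,z)\in\widehat P,\ A_P(u,z)=z\}.$$

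These are defined by inequalities $\ell(u)\le c$. The constants depend on $z$, but the linear functionals $\ell$ come from a finite set $\Lambda$ that does not.

Suppose that $u,u'\in C_z$, that $y\in V$, and that $\ell(y)$ lies between $\ell(u)$ and $\ell(u')$ for all $\ell\in\Lambda$. We show that $y\in C_z$.

The affine hull $E$ of the convex set $C_z$ is the affine hull of one of the polyhedra. It is therefore cut out by equations $\ell=c$ with $\ell\in\Lambda$, and so $y\in E$. The defining inequalities give a finite arrangement of hyperplanes in $E$, and $C_z$ is a union of its cells.

If $y\notin C_z$, join a generic relative interior point of $C_z$ to $y$. The segment leaves $C_z$ transversally at a point lying on exactly one hyperplane $\ell=c$ of the arrangement. Near that point, $C_z$ coincides with a half-space of $E$. By convexity, this half-space contains all of $C_z$. It contains $u$ and $u'$ but not $y$, which contradicts the assumption on $\ell(y)$.

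*Step 5: conclusion.* Pass to a subsequence along which $\ell(\phi(x_n))$ is monotone for every $\ell\in\Lambda$. Step 4 gives

$$\phi(x_{n+1})\le\phi(x_n)\vee\phi(x_{n+2}).$$

For large $n$, all states in this relation are near $0$, so it also holds for the original merge. The statement about $f_*$ follows from Lemma 2.5(b). ∎

### B.2 Theorem 4.3

*The thickened set.* For $t\ge0$, the set $X+[0,t]$ has length $t+\sum_i\min(g_i,t)$. Also,

$$\sum_i\min(g_i,t)=\min_S\Big(|S|t+\sum_{i\notin S}g_i\Big).$$

Comparing with (2), we obtain

$$\operatorname{length}(X+[0,t])\ge Mt\iff t\le\tau(X).\tag{5}$$

By continuity, the length equals $Mt$ at $t=\tau(X)$. At most $M-2$ gaps exceed $\tau(X)$, since otherwise the left side of (5) would hold for a slightly larger $t$. Define

$$\sigma(X)=\big(\tau(X),\ X+[0,\tau(X)]\big).$$

*$\sigma(X)$ and $\Phi(X)$ determine each other.* Write $\tau=\tau(X)$ and $e_i=(g_i-\tau)_+$. The thickened set is $[x_0,x_m+\tau]$ with the holes $(x_i-e_i,x_i)$ removed. Hence $\sigma$ determines $\Phi$.

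Conversely, the measure $\sum_ie_i\delta_{x_i}$ has at most $M-2$ atoms. The difference of two such measures has at most $2M-4$ atoms. By the Vandermonde determinant, the $2M-4$ moments in (3) therefore determine the measure, and with it the holes. Equality in (5) gives

$$x_m-x_0=(M-1)\tau+\sum_ie_i,$$

which determines $\tau$.

*The merge is well defined.* Suppose that $\sigma(X)=\sigma(X')$, with common threshold $\tau$. For every finite $Y$ and every $t\ge\tau$,

$$(X\cup Y)+[0,t]=(X'\cup Y)+[0,t].$$

By (5), the thresholds of both unions are at least $\tau$, and so they are equal. Thus $\sigma(X\cup Y)=\sigma(X'\cup Y)$. Applying this to each argument in turn shows that $\vee$ is well defined. It inherits associativity, commutativity and idempotence from union.

*Injectivity.* If $|X|<M$, then $\tau=0$ and the thickened set is $X$. If $|X|\ge M$, then $\tau>0$. When $|X|=M$, (5) shows that $\tau$ is the smallest gap. The intervals $[x,x+\tau]$, for $x\in X$, then have disjoint interiors. We recover $X$ by cutting each component of the thickened set into pieces of length $\tau$. So $\Phi$ is injective on $\mathfrak X^{\le M}$.

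*Regularity.* Every state comes from a set of at most $2M$ points. This is clear if $\tau=0$. If $\tau>0$, each component $[\alpha,\beta]$ of the thickened set has length at least $\tau$. It is a union of

$$\lceil(\beta-\alpha)/\tau\rceil\le2(\beta-\alpha)/\tau$$

intervals of length $\tau$. The total length is $M\tau$, so their left endpoints form a set $Y\subset[0,1]$ of at most $2M$ points. The sets $X$ and $Y$ have the same thickenings for all $t\ge\tau$, and (5) gives $\sigma(Y)=\sigma(X)$.

Let $\Phi_n:[0,1]^n\to\mathbb R^{2M-2}$ be $\Phi$ on tuples. By (5), inserting zero gaps changes neither (2) nor (3). We can therefore compute $\Phi_n$ by sorting the tuple and applying these formulas, which shows that it is continuous and semialgebraic.

Hence $Z=\Phi_{2M}([0,1]^{2M})$ is compact and semialgebraic. Finally,

$$\Phi_{2M}(\mathbf x)\vee\Phi_{2M}(\mathbf y)=\Phi_{4M}(\mathbf x,\mathbf y).$$

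By compactness, $\Phi_{2M}\times\Phi_{2M}$ is a quotient map onto $Z\times Z$, so $\vee$ is continuous. Its graph is semialgebraic by (S1). Lemma 2.5(a) completes the proof. ∎

### B.3 Theorem 4.4(a)

We pool countably many features by a coordinatewise minimum, and arrange that the reachable states have small dimension. The features are grouped by a *colour* $c\in\{0,\dots,Md\}$ and a *level* $n\ge1$.

**Lemma B.1.** *There are continuous functions $\beta_{c,n}:[0,1]\to[0,1]$ with the following properties.*

1. *The set $\{\beta_{c,n}>0\}$ has finitely many components, each of length at most $1/n$.*
2. *At each level, the zero sets for different colours are disjoint.*
3. *For $m<n$, the function $\beta_{c,m}$ is constant on each component of $\{\beta_{c,n}>0\}$.*

*Proof.* We use induction on $n$. We maintain pairwise disjoint, compact, nowhere dense sets $K_c$, initially empty, such that all functions of colour $c$ built so far are locally constant off $K_c$.

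At level $n$, add finitely many points to each $K_c$ so that it meets every subinterval of length $1/n$. The sets can be kept disjoint because their union is nowhere dense. Choose $\delta>0$ so that their closed $2\delta$-neighbourhoods are disjoint.

Let $\mathcal C$ be the Cantor set, and let $\kappa$ be the Cantor function, extended by $0$ on the left and $1$ on the right. Put

$$\beta_{c,n}(t)=\kappa\big(\operatorname{dist}(t,K_c)/\delta-1\big).$$

Its zero set is the closed $\delta$-neighbourhood of $K_c$, which gives properties 1 and 2. The components of its positive set avoid $K_c$, which gives property 3.

The new function is locally constant off the compact set

$$R_c=\{t:\operatorname{dist}(t,K_c)\in\delta(1+\mathcal C)\}.$$

This set contains no interval, because the distance function is non-constant on every interval disjoint from $K_c$. It also lies in the closed $2\delta$-neighbourhood of $K_c$. Replacing $K_c$ by $K_c\cup R_c$ continues the induction. ∎

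*The pooling.* For $x\in\mathfrak X$, let $b_{c,n}(x)=\min_{j\le d}\beta_{c,n}(x_j)$. Call the components of $\{b_{c,n}>0\}$ the *$(c,n)$-cells*. They are finitely many relatively open boxes of diameter at most $1/n$. For each union $S$ of $(c,n)$-cells, define

$$\phi_{c,n,S}(x)=b_{c,n}(x)\,\mathbf 1[x\in S].$$

This is continuous, since $b_{c,n}$ vanishes on the boundary of each cell in $\mathfrak X$.

Let $\phi$ collect all these features in a countable product of copies of $[0,1]$. Let $\vee$ be the coordinatewise minimum, and let $Z$ be the closure of the set of all $\Phi(X)$ with $X$ finite and non-empty. Then $Z$ is compact, metrisable and closed under $\vee$.

Write $b_{c,n}(X)=\min_{x\in X}b_{c,n}(x)$. If this is zero, all $(c,n)$-coordinates of $\Phi(X)$ vanish. Otherwise, let $S_{c,n}(X)$ be the union of the cells that meet $X$. Then

$$\Phi(X)_{c,n,S}=b_{c,n}(X)\,\mathbf 1[S\supset S_{c,n}(X)].\tag{6}$$

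*Injectivity.* Suppose that $|X|\le M$ and $\Phi(X)=\Phi(Y)$, and fix $n$. The points of $X$ have at most $Md$ coordinates in total. By property 2, each coordinate lies in the zero set of at most one colour. Some colour $c$ therefore has $b_{c,n}(X)>0$.

By (6), we also have $b_{c,n}(Y)>0$ and $S_{c,n}(Y)=S_{c,n}(X)$. Thus $X$ and $Y$ are within Hausdorff distance $1/n$. This holds for every $n$, so $X=Y$.

*Dimension.* Fix $c$ and $n$, and consider the coordinates of $\Phi(X)$ of colour $c$ and level at most $n$, for any finite $X$. If they are not all zero, let $m\le n$ be the last level with $b_{c,m}(X)>0$.

- The coordinates of levels $m+1,\dots,n$ vanish.
- By (6), those of level $m$ lie on a line segment determined by $S_{c,m}(X)$.
- Those of earlier levels are determined by $S_{c,m}(X)$. Indeed, for $l<m$, property 3 makes $b_{c,l}$ constant on each $(c,m)$-cell. If that constant is positive, the cell lies inside one $(c,l)$-cell. In either case every $\phi_{c,l,S}$ is constant on it.

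There are finitely many choices of $m$ and $S_{c,m}(X)$. These coordinates therefore lie in a finite union of closed line segments.

Let $\pi_n$ be the projection onto all coordinates of level at most $n$. We have shown that $\pi_n(Z)$ lies in a product of $Md+1$ finite unions of segments, so $\dim\pi_n(Z)\le Md+1$. By compactness, every open cover of $Z$ is refined by the pullback of a finite open cover of some $\pi_n(Z)$. Hence $\dim Z\le Md+1$. ∎

### B.4 Theorem 4.4(b) and (c)

The extra dimension comes from splitting one element into two.

**Lemma B.2.** *Let $\phi$ be continuous and let $\Phi$ be injective on $\mathfrak X^{\le m}$. Suppose that $X=\{x_1,\dots,x_m\}$ consists of distinct interior points of $\mathfrak X$, and that $x_1$ is isolated in $\operatorname{cl}(X)$. Then $\dim Z\ge md+1$.*

*Proof.* Choose $\delta>0$ so that the closed $\delta$-balls about the $x_i$ are disjoint and lie in $\mathfrak X$, and the first meets $\operatorname{cl}(X)$ only in $x_1$. Fix a unit vector $e\in\mathbb R^d$. For $0<\eta<\delta$, put $\lambda(s)=(1-s)\eta+s\delta$.

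For $u=(u_1,\dots,u_m)\in[-1,1]^{md}$ and $s\in[0,1]$, define

$$G(u,s)=\Phi\Big(\{x_i+\lambda(s)u_i\}_{i=1}^m\cup\{x_1+\lambda(s)u_1+s\delta(1-\|u\|)e\}\Big).$$

This is a continuous map from an $(md+1)$-cube to $Z$. The extra point lies in the first ball. We show that, for small $\eta$, opposite faces have disjoint images.

On a face where a coordinate of $u$ equals $\pm1$, we have $\|u\|=1$, so the extra point is a duplicate. The set then has one point in each ball. Sets from opposite faces differ in the sign of one displacement, so injectivity separates their images.

The image of the face $s=1$ is compact and does not depend on $\eta$. It does not contain $\Phi(X)$. If it did, both points in the first ball would belong to $\operatorname{cl}(X)$ and would equal $x_1$. This forces $\|u\|=1$, giving an $m$-element set different from $X$ with the same state.

The image of the face $s=0$ shrinks to $\Phi(X)$ as $\eta\to0$. For small $\eta$, it is therefore disjoint from the image of the face $s=1$.

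For each choice of one face from every opposite pair, remove the images of the chosen faces from $Z$. The resulting open sets cover $Z$. Any finite open refinement pulls back under $G$ to a cover of the cube in which no member meets two opposite faces. By Lebesgue's theorem, some point lies in $md+2$ members. ∎

*Proof of (c).* By Lemma 2.5(b), $\operatorname{cl}(X)=X$ on $\mathfrak X^{\le M-1}$. So $\Phi$ is injective there, and Lemma B.2 applies with $m=M-1$. ∎

*Proof of (b).* By Lemma 2.5(a), $\Phi$ is injective on $\mathfrak X^{\le M}$. It remains to find a set to which Lemma B.2 applies with $m=M$.

Take distinct interior points $p$ and $q$. Let $B$ be a closed ball about $p$ that lies in the interior of $\mathfrak X$ and excludes $q$. Since $M\ge3$, injectivity gives $\operatorname{cl}(\{p,q\})=\{p,q\}$, which misses $\partial B$.

The states $z$ for which $\operatorname{cl}(z)$ misses the compact set $\partial B$ form an open set. We can therefore choose a set $T$ of $M-1$ distinct interior points near $q$ and outside $B$, such that the non-empty compact set

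$$C=B\cap\operatorname{cl}(\{p\}\cup T)$$

lies in the interior of $B$.

Order $C$ by writing $y\preceq y'$ when $\Phi(\{y\}\cup T)\le\Phi(\{y'\}\cup T)$. Injectivity makes this relation antisymmetric. The sets $\{y:y\preceq y'\}$ are compact, so every chain has a lower bound. By Zorn's lemma there is a minimal element $x_1$. Put $X=\{x_1\}\cup T$.

If $y\in B\cap\operatorname{cl}(X)$, then

$$\Phi(\{y\}\cup T)\le\Phi(X)\le\Phi(\{p\}\cup T).$$

Thus $y\in C$ and $y\preceq x_1$, so $y=x_1$. The point $x_1$ is therefore isolated in $\operatorname{cl}(X)$, and Lemma B.2 gives $\dim Z\ge Md+1$. ∎
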